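\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\regret}{\operatorname{Regret}}
\newcommand{\AlgA}{\texttt{A}}
\newcommand{\AlgB}{\texttt{B}}
\newcommand{\CAOS}{\texttt{CAOS}}
\newcommand{\SPCAOS}{\texttt{SP-CAOS}}
\newcommand{\OER}{\texttt{OER}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Strategic Collaboration in Multi-Armed Bandits:\\ A Short Proof by Stopping Times}
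\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the Bayesian bandit problem in which long-lived strategic agents face a common instance and have only information to offer one another. Barnea, Schlisselberg and Mansour showed that their mechanism, \CAOS{}, is a Nash equilibrium and inherits the regret guarantee of a given cooperative algorithm.

We give a short, self-contained proof of this result, for the same mechanism and with the same bounds. We show that every deviation, whatever messages it uses, earns at most as much as complying up to a stopping time and then playing alone. The equilibrium property and the regret bound then take one telescoping sum each.
\end{abstract}

\section{Introduction}

Agents who face the same multi-armed bandit (MAB) learn faster if they pool their samples. Each of them, however, would rather let the others pay for the exploration, and when all observations are public this leads to too little of it \cite{bolton}.

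Barnea, Schlisselberg and Mansour \cite{bsm} showed that access to the samples is enough of an incentive. In their mechanism, Collaborating Agents with Optimistic Stopping (\CAOS{}), a group of agents runs a cooperative algorithm \AlgA{}, and a member sees the rewards of the others only after proving that she pulled her assigned arm. A recursion called Optimistic Expected Reward (\OER{}) decides who stays in the group. Their main result is that \CAOS{} is a Nash equilibrium whose regret is bounded by that of \AlgA{} \cite[Theorems 3.4, 4.1 and 4.2]{bsm}.

Their proof, the only one we know of, has three parts. A backward induction identifies the output of \OER{} with the value of compliant play. An argument by contradiction then treats five kinds of deviation, according to whether the agent is in the group and whether she changes her arm or one of her messages. A second backward induction bounds the regret. The message deviations are the delicate part, because one must follow how the other agents react and compare the values of different states of information.

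\textbf{Our Contributions.}
We avoid classifying deviations. We draw all rewards in advance and call the resulting compliant run the \emph{script}. A deviating agent can make the others fall silent, but she cannot make them report anything outside the script. Hence only one feature of her strategy matters: the first time at which she does not pull a scripted arm.
\begin{itemize}[leftmargin=*]
\item \textbf{Equilibrium:} Lemma~\ref{lem:stop} bounds the payoff of any strategy in terms of this stopping time. One telescoping sum then gives both the Nash property and the correctness of \OER{} (Theorem~\ref{thm:nash}).
\item \textbf{Regret Guarantee:} A second telescoping sum, applied to the smallest \OER{} value, gives the bounds for symmetric and asymmetric algorithms (Theorems~\ref{thm:sym} and~\ref{thm:asym}).
\end{itemize}
The proofs cover every prior, every algorithm \AlgA{} and both versions of \OER{}, and they invoke no result of \cite{bsm}. Appendix~\ref{app:spe} applies the same argument to the subgame perfect extension of \CAOS{}.

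\subsection{Related Work}

The model, the mechanism and the theorems are due to Barnea, Schlisselberg and Mansour \cite{bsm}. We also reuse two of their observations, with proofs. When the full group is rejected, some member does at least as well alone (their Lemma B.1), and a violation always has two witnesses (their Lemma A.10). Our regret argument is a condensed form of theirs. The new step is the reduction of arbitrary deviations to stopping times.

Friedman \cite{friedman} and Abreu \cite{abreu} sustain a path of play in a repeated game by comparing it, at each date, with a punishment. In the work of Thomas and Worrall \cite{thomas} and Kocherlakota \cite{kocherlakota}, the comparison is with an outside option or with autarky. We follow the same plan. The difference is that messages here are private, so the agents need not agree on whether anyone has deviated. The telescoping step is the usual verification argument of optimal stopping \cite{snell}, and drawing rewards in advance is a standard device for bandits \cite{lattimore}.

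Kremer, Mansour and Perry \cite{kremer} study how a principal can induce exploration by agents who act only once. For long-lived agents, Heidhues, Rady and Strack \cite{heidhues} and H\"orner, Klein and Rady \cite{horner} give conditions for efficient equilibria in bandit games with one safe and one risky arm. Ntemos, Pikramenos and Kalouptsidis \cite{ntemos} use trigger strategies to sustain costly sharing of observations of a Markov chain. These models differ from the present one, and we do not use their results.

\section{Problem Formulation}

\paragraph{Bayesian Multi-Armed Bandit.}
There are $m\ge2$ agents, $K$ arms and $T$ steps. An instance $\calI\sim Q$ gives each arm $a$ a reward distribution $\calI(a)$ with mean $\mu_a$. Rewards are integrable under the prior. We draw the whole table of rewards $r_i^t(a)\sim\calI(a)$ in advance, independently given $\calI$. Agent $i$ receives $r_i^t(a)$ if she pulls $a$ at step $t$. Her total reward under a strategy profile $\sigma$ is $V_i(\sigma)$, and her Bayesian regret is
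\[
\regret_i(\sigma)=T\,\E[\max_a\mu_a]-\E[V_i(\sigma)].
\]

\paragraph{Interaction Protocol.}
In each step the agents pull arms and then exchange private messages. An agent observes her own pulls and the messages sent to her. Arms and rewards are verifiable: one can \emph{show} that an agent pulled a given arm, or received a given reward, at a given step only if this is true. Otherwise an agent may send or withhold anything.

\paragraph{Equilibria.}
A profile $\sigma$ is a Nash equilibrium if $\E[V_i(\sigma_i',\sigma_{-i})]\le\E[V_i(\sigma)]$ for all $i$ and $\sigma_i'$. It suffices to check deterministic $\sigma_i'$, since we can condition on the private coins of agent $i$.

\paragraph{Algorithms.}
A \emph{shared history} $h$ at time $t$ lists groups $[m]=\C_0\supseteq\C_1\supseteq\dots\supseteq\C_{t-1}$, with the arms and rewards of the members of $\C_s$ at each step $s<t$. We call $\C_{t-1}$ its \emph{last group}. The multi-agent algorithm \AlgA{} assigns an arm $\AlgA^{\C}(h)_i$ to each member $i$ of a group $\C$. If \AlgA{} uses shared randomness, a fresh public seed is drawn at the start of each step and is included in $h$. In the profile $\pi_{\AlgA}$, all $m$ agents run \AlgA{} and share everything.

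The algorithm \AlgB{} is the Bayes-optimal policy of a lone agent, run on her current belief. Let $b(h)$ be its expected reward over steps $t,\dots,T$ when that belief is the posterior $Q(\cdot\mid h)$. At time $T+1$ we have $b(h)=0$.

\section{The CAOS Mechanism}

We first recall the mechanism, in its formal version \cite[Algorithms 4--6]{bsm}, and then prove that it is an equilibrium.

\subsection{The CAOS protocol}

The protocol uses a rule $S$, defined in Section~\ref{sec:oer}, that selects a subset $S(h)$ of the last group of $h$. An agent \emph{sees a violation} when a message to or from her is incompatible with everyone complying, because it is missing, wrong or unsolicited. Let $\pi$ be the profile in which every agent runs Algorithm~\ref{alg:caos}.

\begin{algorithm}[H]
\caption{\CAOS{} \cite{bsm}: one step of agent $j$, whose copy of the shared history is $h$}
\label{alg:caos}
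\begin{algorithmic}[1]
\If{$j$ has stopped, or saw a violation in an earlier step, or $j\notin S(h)$}
  \State \emph{Stop}: pull the arm chosen by \AlgB{} and send nothing.
\Else
  \State Set $\C\gets S(h)$. Pull $\AlgA^{\C}(h)_j$ and show this arm to $\C$.
  \State Let $\W$ be the set of members of $\C$ who showed $j$ their assigned arm.
  \State Show the reward to $\W$. Then forward to $\W$ the rewards received from $\W$.
  \State Append $\C$ and its arms and rewards to $h$.
\EndIf
\end{algorithmic}
\end{algorithm}

\subsection{The OER procedure}\label{sec:oer}

\OER{} defines the rule $S$ together with values $\rho_i(h)$, starting from $\rho_i(h)=0$ at time $T+1$. Let $h$ be a history at time $t\le T$, and let $\C$ be a subset of its last group. Write $h\oplus\C$ for the random history obtained when $\C$ plays $\AlgA^{\C}(h)$ on an instance drawn from $Q(\cdot\mid h)$. For $i\in\C$, let $u_i(h,\C)$ be the posterior mean of the arm assigned to $i$, and put
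\[
q_i(h,\C)=u_i(h,\C)+\E[\rho_i(h\oplus\C)].
\]
Call $\C$ \emph{stable} if $q_i(h,\C)>b(h)$ for all $i\in\C$. The empty set is stable. \OER{} takes $S(h)$ to be a largest stable set, with ties broken by a fixed rule. Its efficient version does the same, but the only candidates are the last group and the empty set. In both versions,
\begin{equation}\label{eq:oer}
\rho_i(h)=\begin{cases}q_i(h,S(h))& i\in S(h),\\ b(h)& i\notin S(h),\end{cases}
\qquad\text{and so}\qquad \rho_i(h)\ge b(h).
\end{equation}

\subsection{CAOS is a Nash equilibrium}

\begin{definition}
The \emph{script} is the following sequence of shared histories, starting from the initial history $\calH^1$. Given $\calH^t$, put $\C_t=S(\calH^t)$, and for $j\in\C_t$ put
\[
a_j^t=\AlgA^{\C_t}(\calH^t)_j,\qquad x_j^t=r_j^t(a_j^t).
\]
Appending these data, and the next seed if there is one, gives $\calH^{t+1}$.
\end{definition}

The script depends only on the reward table and the seeds, so it is defined no matter how the agents behave. Given $\calH^t$, the instance has law $Q(\cdot\mid\calH^t)$, and the table entries of steps $t,\dots,T$ are fresh samples from it.

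\begin{lemma}\label{lem:stop}
Let agent $i$ use any deterministic strategy $\pi_i'$ while the others follow $\pi$. Let $\tau$ be the first step $t$ at which $i\notin\C_t$ or $i$ pulls an arm other than $a_i^t$, with $\tau=T+1$ if there is none. Then $\tau$ is a stopping time of the script, and
\[
\E[V_i(\pi_i',\pi_{-i})]\le\E\Big[\sum_{t<\tau}x_i^t+b(\calH^\tau)\Big],
\]
with equality if $\pi_i'=\pi_i$.
\end{lemma}

\begin{proof}
\emph{The others follow the script until they stop.} We claim that an agent $j\ne i$ who does not stop at step $t$ holds the history $\calH^t$, and hence pulls $a_j^t$. This is clear for $t=1$. If she does not stop at step $t+1$, then she held $\calH^t$ and saw no violation at step $t$. So every $k\in\C_t$ showed her the arm $a_k^t$ and a reward, which is $x_k^t$ by verifiability. Thus she holds $\calH^{t+1}$.

\emph{Before $\tau$, agent $i$ learns nothing outside the script.} Stopped agents send nothing. So the only rewards that can affect a message, or a choice of $i$, are those of $i$ and of the agents who have not stopped. Before step $\tau$, all of these are entries of the script. From $\calH^t$ we can therefore replay all messages and all pulls of $i$ in the steps before $\min(t,\tau)$. Hence $\calH^t$ determines whether $\tau\ge t$. On that event it also determines everything $i$ has seen, her arm at step $t$, and which other agents stop by step $t$. In particular, $\tau$ is a stopping time.

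\emph{From $\tau$ on, agent $i$ is alone.} Suppose $\tau\le T$. If $i\notin\C_\tau$, nobody writes to her again, because the groups only shrink. If $i\in\C_\tau$, she cannot show the arm $a_i^\tau$. She is then in nobody's set $\W$, and every other agent who has not yet stopped sees a violation and stops at step $\tau+1$. All she receives is some of the arms $a_j^\tau$, and these messages are determined by $\calH^\tau$.

Consequently, given $\calH^t$ and on the event $\tau=t$, her pulls from step $t$ on form a single-agent policy. They earn at most $b(\calH^t)$ in expectation. Her earlier rewards are $x_i^1,\dots,x_i^{t-1}$, which proves the inequality. If $\pi_i'=\pi_i$, then she holds $\calH^\tau$ at step $\tau$ and runs \AlgB{} from there, so equality holds.
\end{proof}

\begin{theorem}\label{thm:nash}
The profile $\pi$ is a Nash equilibrium, and $\E[V_i(\pi)]=\E[\rho_i(\calH^1)]$ for every agent $i$.
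\end{theorem}

\begin{proof}
Take $\pi_i'$ and $\tau$ as in Lemma~\ref{lem:stop}. The event $\{t<\tau\}$ is determined by $\calH^t$. On this event $i\in S(\calH^t)$, so \eqref{eq:oer} gives
\[
\rho_i(\calH^t)=\E\big[x_i^t+\rho_i(\calH^{t+1})\mid\calH^t\big].
\]
Integrate this identity over $\{t<\tau\}$ and sum over $t=1,\dots,T$. The sum telescopes to the equality in
\[
\E[\rho_i(\calH^1)]
=\E\Big[\sum_{t<\tau}x_i^t+\rho_i(\calH^\tau)\Big]
\ge\E\Big[\sum_{t<\tau}x_i^t+b(\calH^\tau)\Big]
\ge\E[V_i(\pi_i',\pi_{-i})].
\]
The first inequality is \eqref{eq:oer} and the second is Lemma~\ref{lem:stop}. If $\pi_i'=\pi_i$, then $\tau=T+1$ or $i\notin S(\calH^\tau)$. So $\rho_i(\calH^\tau)=b(\calH^\tau)$, and both inequalities are equalities.
\end{proof}

\begin{remark}
The proof does not need the other agents to agree that $i$ has deviated. For example, $i$ may omit a forwarded message to just one agent and then collect one more step of rewards from the rest. Those rewards belong to the script, so Lemma~\ref{lem:stop} has already granted them to her. The proof uses the fact that arms are shown before rewards. It never uses the forwarding of rewards, and Theorem~\ref{thm:nash} remains true if forwarding is removed from Algorithm~\ref{alg:caos}.
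\end{remark}

\subsection{Subgame Perfect Equilibrium}

To handle histories off the equilibrium path, \cite{bsm} lets every agent announce at the start of each step whether she has seen a violation. The resulting mechanism, \SPCAOS{}, pulls the same arms as \CAOS{} under compliant play, and so has the same regret. Appendix~\ref{app:spe} derives its subgame perfection from the argument above.

\section{Regret Guarantees}

Let $\calG^t$ be the shared history at time $t$ under $\pi_{\AlgA}$. Thus $\calG^1=\calH^1$, the last group of $\calG^t$ is always $[m]$, and $u_j(\calG^t,[m])$ is the expected reward of agent $j$ at step $t$ given $\calG^t$. Both regret bounds come from the next inequality.

\begin{lemma}\label{lem:reward}
For every agent $i$,
\[
\E[V_i(\pi)]\ge\sum_{t=1}^T\E\big[\min_j u_j(\calG^t,[m])\big].
\]
\end{lemma}

\begin{proof}
Put $w(h)=\min_j\rho_j(h)$. If $[m]$ is stable at $\calG^t$, then it is selected, and $w(\calG^t)=\min_jq_j(\calG^t,[m])$. If it is not stable, then $w(\calG^t)\ge b(\calG^t)\ge\min_jq_j(\calG^t,[m])$. In either case,
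\[
w(\calG^t)\ge\min_jq_j(\calG^t,[m])\ge\min_ju_j(\calG^t,[m])+\E[w(\calG^{t+1})\mid\calG^t].
\]
Take expectations and sum over $t$, using $w(\calG^{T+1})=0$. The claim follows, since Theorem~\ref{thm:nash} gives $\E[V_i(\pi)]=\E[\rho_i(\calG^1)]\ge\E[w(\calG^1)]$.
\end{proof}

\subsection{Symmetric algorithms}

The algorithm \AlgA{} is \emph{symmetric} if the members of a group are always assigned a common arm.

\begin{theorem}\label{thm:sym}
If \AlgA{} is symmetric, then $\regret_i(\pi)\le\regret_i(\pi_{\AlgA})$ for every agent $i$.
\end{theorem}

\begin{proof}
Here $u_j(\calG^t,[m])$ does not depend on $j$, so the sum in Lemma~\ref{lem:reward} equals $\E[V_i(\pi_{\AlgA})]$.
\end{proof}

\subsection{Asymmetric algorithms}

For a general algorithm, the benchmark of \cite{bsm} charges each step for the assigned arm with the lowest posterior mean:
\[
\regret_{\max}(\pi_{\AlgA})=T\,\E[\max_a\mu_a]-\sum_{t=1}^T\E\big[\min_ju_j(\calG^t,[m])\big].
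\]

\begin{theorem}\label{thm:asym}
For every algorithm \AlgA{} and every agent $i$, $\regret_i(\pi)\le\regret_{\max}(\pi_{\AlgA})$.
\end{theorem}

\begin{proof}
Subtract both sides of Lemma~\ref{lem:reward} from $T\,\E[\max_a\mu_a]$.
\end{proof}

\begin{remark}
The rates given in \cite{bsm} for UCB, Thompson Sampling, Successive Elimination and explore--then--exploit are applications of these two theorems. They require only a non-strategic analysis of \AlgA{}, which we do not repeat.
\end{remark}

\section{Discussion and Future Work}

The analysis separates the two parts of \CAOS{}. The communication protocol leaves an agent with one useful decision, namely when to leave, and Lemma~\ref{lem:stop} proves this for any selection rule $S$. The role of \OER{} is to make leaving early unprofitable. A different selection rule can therefore be analyzed without revisiting the messages, which may help in the search for sharper bounds for asymmetric algorithms. Verifiability is essential to our argument, since an agent who can forge a reward can steer the others off the script. It would be interesting to find a similar reduction when reports can only be tested statistically.

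\begin{thebibliography}{99}

\bibitem{abreu}
D.~Abreu. On the theory of infinitely repeated games with discounting. \emph{Econometrica}, 56(2):383--396, 1988.

\bibitem{bsm}
I.~Barnea, O.~Schlisselberg, and Y.~Mansour. Collaborating in multi-armed bandits with strategic agents. arXiv:2605.13145, 2026.

\bibitem{bolton}
P.~Bolton and C.~Harris. Strategic experimentation. \emph{Econometrica}, 67(2):349--374, 1999.

\bibitem{friedman}
J.~W. Friedman. A non-cooperative equilibrium for supergames. \emph{Review of Economic Studies}, 38(1):1--12, 1971.

\bibitem{heidhues}
P.~Heidhues, S.~Rady, and P.~Strack. Strategic experimentation with private payoffs. \emph{Journal of Economic Theory}, 159:531--551, 2015.

\bibitem{horner}
J.~H\"orner, N.~Klein, and S.~Rady. Overcoming free-riding in bandit games. \emph{Review of Economic Studies}, 89(4):1948--1992, 2022.

\bibitem{kocherlakota}
N.~R. Kocherlakota. Implications of efficient risk sharing without commitment. \emph{Review of Economic Studies}, 63(4):595--609, 1996.

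\bibitem{kremer}
I.~Kremer, Y.~Mansour, and M.~Perry. Implementing the ``wisdom of the crowd''. \emph{Journal of Political Economy}, 122(5):988--1012, 2014.

\bibitem{lattimore}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem{ntemos}
K.~Ntemos, G.~Pikramenos, and N.~Kalouptsidis. Dynamic information sharing and punishment strategies. arXiv:2103.14979, 2021.

\bibitem{snell}
J.~L. Snell. Applications of martingale system theorems. \emph{Transactions of the American Mathematical Society}, 73:293--312, 1952.

\bibitem{thomas}
J.~Thomas and T.~Worrall. Self-enforcing wage contracts. \emph{Review of Economic Studies}, 55(4):541--554, 1988.

\end{thebibliography}

\appendix

\section{Subgame Perfect Equilibrium}\label{app:spe}

In this section we prove the extension \cite[Theorem A.11]{bsm}. Nothing in the main text depends on it.

In \SPCAOS{}, each step opens with all agents, stopped or not, simultaneously broadcasting a flag. An agent's flag is \emph{True} if she has seen a violation, including one of her own, and \emph{False} otherwise. Anything other than \emph{False} is read as \emph{True} and is itself a violation. If some flag is \emph{True}, everyone stops. Otherwise the step proceeds as in Algorithm~\ref{alg:caos}.

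As in \cite{bsm}, arms pulled outside the group are not violations. A wrong arm inside the group always causes one, because there is another member to whom it must be shown. Indeed, a group of one is never stable, since its value is that of a single-agent policy.

Subgame perfection requires each agent's strategy to be a best response after every history that she can hold at the start of a step. This involves beliefs, which \cite{bsm} leaves implicit. An agent who has seen no violation uses Bayes' rule, and so believes that the others have complied. An agent who has seen one may hold any belief compatible with her observations. In both cases \AlgB{} is run on her current belief.

\begin{lemma}\label{lem:two}
If some message so far differs from the compliant run, where an omission counts as a difference, then at least two agents have seen a violation.
\end{lemma}

\begin{proof}
Take an earliest such message, say at step $t$. Until then its sender and its recipient saw only compliant messages, so both know what form it should have. Flags should be \emph{False}. An agent outside $\C_t$ should send and receive nothing else. A member of $\C_t$ knows $\calH^t$, and hence who should show what to whom. By verifiability, a message of the right form would agree with the compliant run. So this one has the wrong form, and both agents see it.
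\end{proof}

\begin{theorem}
The profile in which every agent runs \SPCAOS{} is a subgame perfect equilibrium.
\end{theorem}

\begin{proof}
Fix an agent $i$ and her history at the start of step $t$.

Suppose that she has seen a violation. By Lemma~\ref{lem:two} so has another agent, who now announces \emph{True}. Whatever $i$ does, the others stop at once and send only \emph{True} in later steps. After hearing the current flags, which she cannot influence, she is alone. Her prescribed policy \AlgB{} is therefore optimal.

Suppose that she has seen none, so the others have complied. Fix a deviation and define $\tau\ge t$ as in Lemma~\ref{lem:stop}, counting from step $t$. The flags up to and including step $\tau$ are covered by the replay in that lemma. It remains to check that the later flags tell her nothing.

Once a \emph{True} is announced, the others announce \emph{True} in all later steps. We may thus assume that none is announced by step $\tau$. By Lemma~\ref{lem:two}, all messages before step $\tau$ were then compliant. The first \emph{True} flags of other agents, if any, come exactly from those who saw a violation in a message from $i$ in the preceding step. Indeed, if $i\in\C_\tau$, these agents include all other members of $\C_\tau$ at step $\tau$, and only $i$ can have written privately to a non-member. If $i\notin\C_\tau$, her private messages do not change what the others send within a step. Since $i$ knows which of her messages are violations, she can predict all these flags herself.

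Hence she is alone from step $\tau$ on. If she left the group before step $t$, then $\tau=t$ and \AlgB{} is optimal. Otherwise she holds $\calH^t$, and the proofs of Lemma~\ref{lem:stop} and Theorem~\ref{thm:nash} apply with the script started at $\calH^t$ and the instance drawn from $Q(\cdot\mid\calH^t)$. They show that complying earns $\rho_i(\calH^t)$ and that no deviation earns more.
\end{proof}

\end{document}
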